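# Every Stalk Dimension Counts: A Strict Hierarchy of Persistent Sheaf Descriptors

Claude

*Autonomous unpublished manuscript*

## Abstract

ShePHerD replaces the fixed coefficients of graph persistence with a learned cellular sheaf. Its main expressivity theorem shows that some sheaf sees more than the trivial one. We prove that this is the first step of an infinite hierarchy in which every step is strict. For each $d\ge1$ we construct two connected graphs without attributes on which all message-passing sheaves of stalk dimension at most $d$ give equal diagrams, whatever their restriction maps and message-passing filtration. ShePHerD's own $SO(d+1)$ parameterization separates the pair. A second family defeats the same sheaves and is separated, in larger dimension, by the vanishing of $H^0$. We also characterize the power of the cohomology barcodes of orthogonal connections in each dimension. On 1-WL-equivalent graphs with $n$ vertices, they reach their full power by dimension $n-1$, and this bound is attained for every even $n\ge20$.

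## 1 Introduction

Message-passing *graph neural networks* (GNNs) cannot separate graphs that the 1-WL test identifies (Xu et al., 2019; Morris et al., 2019). Descriptors based on *persistent homology* recover some of the missing information. RePHINE (Immonen et al., 2023) decorates persistence pairs with vertex data, and SpectRe (Ji et al., 2025) adds Laplacian spectra. ShePHerD (Anonymous, 2027) computes both the pairs and the spectra with coefficients in a learned sheaf.

The main theorem of Anonymous (2027, Theorem 3.7) gives two attributed graphs on eight vertices that RePHINE, SpectRe and edge-aware 1-WL identify, but that a one-dimensional connection separates through $H^0$. It does not say whether larger stalks add anything. Nor does it cover the learned connection, which is the identity on that pair when the encoder is a message-passing GNN.

We show that *each additional stalk dimension separates graphs that no smaller message-passing sheaf can separate*. This strengthens the earlier theorem in three ways. The baseline grows from the trivial sheaf to all sheaves of any given dimension. The graphs need no attributes. The separating connection comes from the parameterization that ShePHerD trains. Table 1 lists the results.

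**Table 1: Summary of results.**

| Result | Reference |
|---|---|
| An $SO(d+1)$ connection beats all sheaves of dimension $\le d$, for every $d$ | Theorem 3.2 |
| Vanishing of $H^0$ beats all sheaves of any fixed dimension | Theorem 3.3 |
| Connections need dimension $\log_2 n-O(\log\log n)$ to reach full power | Theorem 3.4 |
| The whole hierarchy lies below folklore 2-WL | Proposition 3.5 |
| Characterization of barcodes, with sharp threshold $n-1$ | Theorem 3.6 |

**Related work.** Bodnar et al. (2022) relate stalk dimension to the node classes that diffusion can separate within one graph. Grover and Bourgerie (2026) test whether trained sheaf networks use holonomy, and Franco et al. (2026) strengthen RePHINE by passing messages along the filtration. We know of no earlier hierarchy in stalk dimension for distinguishing graphs.

Our proofs use several classical ideas. We hide one global sign, as Cai et al. (1992) do, and isolate it by splitting the spectrum of a two-sheeted cover (Bilu and Linial, 2006). The sign is detected by the Capelli polynomial (see Rowen, 1980). The graphs behind Theorem 3.3 are double covers of the signed cube quotients called Adinkras (Doran et al., 2011). Theorem 3.6 uses the folding of Stallings (1983) and the known link between kernels of twisted Laplacians and multiplicities in permutation representations (Sunada, 1985; Cornelissen and Peyerimhoff, 2021).

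## 2 Background

We fix notation and recall the descriptor and the tests against which it is compared.

**Notation.** Graphs are finite and simple. They may carry vertex attributes and edge attributes $z_{uv}$. We write $[N]=\{1,\dots,N\}$. A family of descriptors *separates* two graphs if one of its members does. We write $\mathfrak A\prec\mathfrak B$ if $\mathfrak B$ separates every pair that $\mathfrak A$ separates, and at least one more.

### 2.1 Cellular Sheaves

A sheaf $\mathcal F$ of dimension $k$ has vertex stalks $\mathbb R^k$, edge stalks of some fixed dimension, and linear restriction maps $\mathcal F_{v\trianglelefteq e}$. Its coboundary on $e=(u,v)$ is $(\delta x)_e=\mathcal F_{v\trianglelefteq e}x_v-\mathcal F_{u\trianglelefteq e}x_u$. Its Laplacian is $L_{\mathcal F}=\delta^\top\delta$, and $H^0=\ker\delta$, $H^1=\operatorname{coker}\delta$.

An *orthogonal connection* consists of transports $R_{u\to v}=R_{v\to u}^\top\in O(k)$, with $(\delta x)_e=x_v-R_{u\to v}x_u$. On a connected graph, $H^0$ is then isomorphic to the space of vectors fixed by the transports along all closed walks at a base vertex (Anonymous, 2027, Lemma B.2).

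### 2.2 Persistent Sheaf Cohomology on Graphs

An edge function $f_E$ defines sublevels $G_0=(V,\emptyset)\subseteq\dots\subseteq G_m=G$, to which $\mathcal F$ is restricted. The *barcode* records the deaths in $H^0$ and the births in $H^1$. The ShePHerD diagram attaches to each event the nonzero spectrum of $L_{\mathcal F}$ on its component. Degree-0 events also carry the decorations $\alpha(v)=f_V(v)$ and $\gamma(v)=\min_{e\ni v}f_E(e)$ of a representative vertex, chosen by comparing these values. The trivial sheaf gives SpectRe, and dropping the spectra then gives RePHINE.

We compare diagrams through their *profile*. This is the inclusion forest of the components of all sublevels. Each component is marked with its filtration value, its number of edges, its multiset of decorations and its Laplacian spectrum.

The spectra give $\dim H^0$, and the Euler characteristic gives $\dim H^1$, so the profile determines the diagram. Tied edges enter together, as in Figure 2 of Anonymous (2027). Decorations may be distributed among simultaneous deaths by any fixed rule that reads only the profile. None of our separations uses the decorations.

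### 2.3 Weisfeiler–Leman Tests

Edge-aware 1-WL repeatedly refines the color of $v$ by the multiset of pairs formed by the attribute of an incident edge and the color of its other endpoint. Let $\chi(v)$ be the sequence of colors of $v$ over all rounds. The *type* of an oriented edge is
$$\tau(u,v)=(\chi(u),z_{uv},\chi(v)),$$
and $\bar\tau$ denotes the reversed type.

Folklore 2-WL colors ordered pairs, starting from equality, adjacency and attributes. It refines the color of $(u,v)$ by the multiset, over all $w$, of the pairs of colors of $(u,w)$ and $(w,v)$.

## 3 A Hierarchy of Sheaf-based Persistence Diagrams

We first specify the sheaves being compared. We then treat the full descriptor and its barcode in turn. All proofs are in Appendices A and B.

### 3.1 Message-passing assignments

**Definition 3.1.** A *message-passing assignment* is a rule, shared by all graphs, of one of two kinds:

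- a sheaf $\mathcal F_{u\trianglelefteq\{u,v\}}=\Phi(\tau(u,v))$, for an arbitrary matrix-valued function $\Phi$;
- an orthogonal connection $R_{u\to v}=\rho(\tau(u,v))$, where $\rho(\bar\tau)=\rho(\tau)^\top$.

In a *message-passing filtration*, $f_V$ is a function of $\chi$ and $f_E$ is a reversal-invariant function of $\tau$. Let $\mathfrak S_d$ be the family of ShePHerD descriptors given by such filtrations and assignments of dimension at most $d$. Let $\mathfrak O_d\subseteq\mathfrak S_d$ be the subfamily that uses connections.

The definition allows every encoder bounded by 1-WL, at any width and depth. The family $\mathfrak O_1$ contains SpectRe and the witness of Anonymous (2027, Theorem 3.7).

It also covers their *feature-conditioned connection*. For GNN embeddings $h_v$ and an MLP $\phi$, this is
$$R_{u\to v}=\exp\operatorname{skew}\big(\phi(h_u,h_v,z_{uv})-\phi(h_v,h_u,z_{uv})\big),\tag{1}$$
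where $\operatorname{skew}$ arranges a vector into a skew-symmetric matrix.

Conversely, consider two graphs in which adjacent vertices always have different 1-WL colors. On these graphs, (1) realizes every message-passing connection with values in $SO(k)$. Choose a GNN whose embeddings distinguish the colors (Xu et al., 2019; Morris et al., 2019). Then let $\phi$ interpolate a skew logarithm of $\rho(\tau)$ on one orientation of each type, and zero on the other.

### 3.2 Expressive Power

**Theorem 3.2 (Strict hierarchy).** *For every $d\ge1$ there are two connected graphs without attributes such that:*

1. *they are not separated by 1-WL, RePHINE, SpectRe or any descriptor in $\mathfrak S_d$;*
2. *they are separated by ShePHerD with a constant filtration and a feature-conditioned connection in $SO(d+1)$.*

*Consequently,*
$$\mathfrak S_1\prec\mathfrak S_2\prec\mathfrak S_3\prec\cdots\qquad\text{and}\qquad\mathfrak O_1\prec\mathfrak O_2\prec\mathfrak O_3\prec\cdots.$$

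The two graphs encode opposite orientations of $\mathbb R^N$, where $N=d^2+1$. A sheaf supplies $N$ matrices. In dimension at most $d$ these satisfy a linear relation, and reflection along that relation exchanges the two Laplacians. In dimension $d+1$ the matrices can be independent, and the orientation shows in the spectrum.

The earlier theorem separates its pair through $H^0$. That mechanism also defeats every fixed dimension, even when the smaller sheaves may use their spectra.

**Theorem 3.3.** *For every $d\ge1$ there are connected graphs $G,H$ without attributes that are not separated by 1-WL, RePHINE, SpectRe or $\mathfrak S_d$, while a feature-conditioned connection of larger dimension has $H^0(G;\mathcal F)\ne0$ and $H^0(H;\mathcal F)=0$.*

The graphs of Theorem 3.2 have $2^{d^2}$ vertices up to a factor polynomial in $d$. Against orthogonal connections, much smaller graphs suffice.

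**Theorem 3.4.** *For every $d\ge2$ there are two connected attributed graphs with $O(d^42^d)$ vertices that are not separated by edge-aware 1-WL or $\mathfrak O_d$, but are separated by a feature-conditioned connection in $SO(d+1)$.*

Hence, if $\mathfrak O_d$ is as expressive as $\bigcup_k\mathfrak O_k$ on graphs with at most $n$ vertices, then $d\ge\log_2n-O(\log\log n)$.

A standard walk-counting argument shows that 1-WL cannot be replaced by the next test in any of these statements.

**Proposition 3.5.** *Graphs that folklore 2-WL does not separate are not separated by any $\mathfrak S_d$.*

### 3.3 The Power of the Barcode

For the barcode alone, we can say exactly which dimension a pair requires. Let $\mathcal T$ be a reversal-closed set of edge types occurring in $G$. A *representation* of $\mathcal T$ assigns a Euclidean space to each vertex color. It assigns to each $\tau\in\mathcal T$ an isometry between the spaces at its ends, with $\bar\tau$ giving the inverse. An irreducible representation has nonzero spaces of a single dimension, which we call its dimension.

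Write $u\sim v$ if some walk from $u$ to $v$ has types in $\mathcal T$ that cancel completely when consecutive pairs $\tau\bar\tau$ are deleted. Each type induces a bijection between the $\sim$-classes of its two end colors (Appendix B.1). The corresponding permutation matrices form a representation $P_G^{\mathcal T}$.

**Theorem 3.6.** *Let $G,H$ be graphs on $n\ge2$ vertices that edge-aware 1-WL does not separate. Consider the barcodes of message-passing connections under message-passing filtrations.*

1. *A connection of dimension at most $d$ gives different barcodes under some filtration if and only if, for some $\mathcal T$, an irreducible representation of dimension at most $d$ has different multiplicities in $P_G^{\mathcal T}$ and $P_H^{\mathcal T}$.*
2. *If any dimension gives different barcodes, then a dimension at most $n-1$ does.*
3. *For every even $n\ge20$ there is such a pair of connected cubic graphs whose barcodes agree in all dimensions up to $n-2$, while a connection of dimension $n-1$ has $\dim H^0(G;\mathcal F)=1$ and $\dim H^0(H;\mathcal F)=0$.*

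## 4 Conclusion

Stalk dimension orders persistent sheaf descriptors into a strict hierarchy below folklore 2-WL. A deeper message-passing encoder, another filtration or unconstrained restriction maps cannot make up for one missing dimension. For barcodes of connections, the hierarchy is governed by multiplicities in permutation representations and ends by dimension $n-1$.

**Limitations and future work.** We do not prove an upper bound matching Theorem 3.4 for the full descriptor. Definition 3.1 excludes the spectral connection of Anonymous (2027) and encoders with positional encodings beyond 1-WL. Our statements concern exact values and the existence of parameters. They give no numerical margin or training guarantee.

## A The Stalk-Dimension Hierarchy

We first build signed graphs with the required spectra. We then remove the signs, and finally the attributes.

Consider a bipartite graph with sides $0$ and $1$, whose edges have labels $c$ and signs $\eta=\pm1$. Unsigned edges count as positive. Given real $k\times k$ matrices $D_0,D_1$ and $X=(X_c)$, define
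$$M(D,X)=D-A(X).$$
Here $D$ is block diagonal, with $D_i$ at each vertex of side $i$. An edge from $u$ on side $0$ to $v$ on side $1$ gives $A(X)$ the block $\eta X_c$ at $(v,u)$ and its transpose at $(u,v)$.

### A.1 Two signed rings

Fix $N\ge2$ and $\ell\ge1$ such that $\mu=N(\ell+1)$ is even. Fix words $w_1,\dots,w_N$ of length $\ell$. The labels are the letters of these words, together with new letters $y_1,\dots,y_N$. For $\varepsilon=\pm1$, define $\Sigma^\varepsilon$ as follows.

- There is a *hub* for each $S\subsetneq[N]$. We identify $[N]$ with the hub $\emptyset$.
- For each $S\subsetneq[N]$ and each $a\in[N]$, there is a path $S,(S,a,1),\dots,(S,a,\ell)$ whose edges are positive and spell $w_a$.
- If $a\notin S$, an edge with label $y_{|S|+1}$ and sign $(-1)^{|\{b\in S:b>a\}|}$ joins $(S,a,\ell)$ to $S\cup\{a\}$.
- The signs of all $y_N$-edges are then multiplied by $\varepsilon$.

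Give $S$ the height $|S|(\ell+1)$ and $(S,a,i)$ the height $|S|(\ell+1)+i$, modulo $\mu$. Edges join consecutive heights, so parity of height defines the sides. The graph is connected and has $(2^N-1)(1+N\ell)$ vertices. Each vertex meets at most $N$ edges of any one label. Write $M^\varepsilon$ and $A^\varepsilon$ for its matrices.

**Lemma A.1.** *For every label $c$ there is a vertex set $Z$ such that reversing the signs of the edges leaving $Z$ turns $\Sigma^+-c$ into $\Sigma^--c$. Here $-c$ denotes deletion of all edges labeled $c$.*

*Proof.* For $c=y_N$ take $Z=\emptyset$. For $c=y_j$ with $j<N$, take all vertices whose set $S$ has $|S|\ge j$. The edges leaving $Z$ are those labeled $y_j$ or $y_N$.

Otherwise $c$ is the $i$-th letter of some $w_a$. Take all vertices whose set contains $a$, together with all $(S,a,i')$ with $a\notin S$ and $i'\ge i$. The path edges leaving $Z$ have label $c$. For $b\notin S$, the vertex $(S,b,\ell)$ lies in $Z$ exactly when $a\in S\cup\{b\}$. Hence its $y$-edge leaves $Z$ exactly when $S\cup\{b\}=[N]$. $\square$

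**Lemma A.2 (Reflection).** *Suppose that $w_a=x_aw$ for letters $x_1,\dots,x_N$ and a common, possibly empty, suffix $w$. If $X_{x_1},\dots,X_{x_N}$ are linearly dependent, then $M^+(D,X)$ and $M^-(D,X)$ are similar.*

*Proof.* Choose a unit vector $v$ with $\sum_av_aX_{x_a}=0$, and put $T=I-2vv^\top$. Then
$$\sum_aTe_a\otimes X_{x_a}=\sum_ae_a\otimes X_{x_a},\tag{2}$$
and the same holds for the transposed matrices.

Identify the hubs of size $j$ with the standard basis $e_S$ of $\Lambda^j\mathbb R^N$. For fixed $i$, identify $(S,a,i)$ with $e_S\otimes e_a$. Up to transposing the stalk matrices, the block of $A^\varepsilon$ from one height to the next has one of three forms:
$$\begin{aligned}
\xi\otimes z&\mapsto\textstyle\sum_a\xi\otimes e_a\otimes X_{x_a}z,\\
\xi\otimes e_a\otimes z&\mapsto\xi\otimes e_a\otimes X_cz,\\
\xi\otimes e_a\otimes z&\mapsto(\xi\wedge e_a)\otimes X_{y_{j+1}}z.
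\end{aligned}$$
The last block of the ring is followed by the map $\Lambda^N\to\Lambda^0$ that sends $e_{[N]}$ to $\varepsilon$.

Let $Q$ act by $\Lambda^jT$ on hubs, by $\Lambda^jT\otimes T$ at the other heights, and trivially on stalks. It is orthogonal and commutes with $D$. It intertwines the first form by (2), the second trivially, and the third by the definition of $\Lambda^jT$. Only the identification $\Lambda^N\to\Lambda^0$ changes sign, because $\Lambda^NT=\det T=-1$ and $\Lambda^0T=1$. The reverse blocks follow by transposition. Thus $QM^+Q^\top=M^-$. $\square$

Each permutation $\sigma$ of $[N]$ gives a cycle of length $\mu$ that starts at $\emptyset$ and adds $\sigma(1),\dots,\sigma(N)$ in order. Let $H_\sigma$ be the product of the unsigned blocks along this cycle, and put
$$\kappa(X)=\sum_\sigma\operatorname{sgn}(\sigma)\operatorname{tr}H_\sigma.$$

**Lemma A.3.** *A closed walk of length less than $\mu$ has the same sign in $\Sigma^+$ and $\Sigma^-$. Moreover,*
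$$\operatorname{tr}A^+(X)^\mu-\operatorname{tr}A^-(X)^\mu=4\mu\,\kappa(X).$$

*Proof.* The $y_N$-edges are exactly the edges between heights $\mu-1$ and $0$. The two signs of a closed walk therefore differ exactly when its height winds an odd number of times around $\mathbb Z/\mu$. This requires length at least $\mu$.

At length $\mu$, such a walk is monotone. It is thus one of the cycles above, with one of $\mu$ starting points and two directions. These choices do not change the trace. Its sign is $\varepsilon\operatorname{sgn}\sigma$, since $e_{\sigma(1)}\wedge\dots\wedge e_{\sigma(N)}=\operatorname{sgn}(\sigma)e_{[N]}$. $\square$

When $\ell$ is odd, all hubs lie on side $0$. Let $W_a$ be the product along a path spelling $w_a$, and let $Y_j=X_{y_j}^\top$. Then
$$H_\sigma=Y_NW_{\sigma(N)}\cdots Y_1W_{\sigma(1)},$$
so $\kappa$ is the trace of a Capelli polynomial.

**Lemma A.4.** *Let $\ell$ be odd and $k\ge3$. If $W_1,\dots,W_N$ are linearly independent, then $\kappa\ne0$ for some $Y_1,\dots,Y_N\in SO(k)$.*

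*Proof.* Choose positions $(p_j,q_j)$ such that the $N\times N$ matrix $((W_a)_{p_jq_j})_{a,j}$ is invertible. Set $Y_j=e_{q_{j+1}}e_{p_j}^\top$, with indices modulo $N$. Then $\operatorname{tr}H_\sigma=\prod_j(W_{\sigma(j)})_{p_jq_j}$, so $\kappa$ is the determinant of that matrix.

Since $\kappa$ is linear in each $Y_j$, it remains to see that $SO(k)$ spans $\mathbb R^{k\times k}$. Differences of diagonal sign matrices of determinant one give all $e_ie_i^\top+e_je_j^\top$ with $i\ne j$. For $k\ge3$ these span the diagonal matrices. Multiplying by signed permutation matrices of determinant one gives all matrix units. $\square$

### A.2 Removing the signs

Call two unsigned graphs $G^+,G^-$ a *regular pair* if the following hold.

- They are connected and bipartite, have equally many vertices, and use the side as vertex attribute.
- Their edge attributes are labels $1,\dots,q$. Every vertex meets exactly $r$ edges of each label, where $rq\ge3$.
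- For every label $c$, the attributed graphs $G^+-c$ and $G^--c$ are isomorphic.

Write $\mathbf M^\varepsilon(D,X)$ for the matrix of $G^\varepsilon$.

**Lemma A.5.** *For rings $\Sigma^\pm$ with $q$ labels, there is a regular pair on $8q(N+1)|V(\Sigma^\pm)|$ vertices such that $\mathbf M^\varepsilon(D,X)$ is similar to $M^\varepsilon(D,2X)\oplus M'(D,X)$, where $M'$ does not depend on $\varepsilon$.*

*Proof.* Number the labels $1,\dots,q$ and put $K=q(N+1)$. Take copies of the underlying ring indexed by $(i,b)\in\mathbb Z/K\times\{0,1\}$, exchanging the sides when $b=1$. Give copy $(0,0)$ the signs of $\Sigma^\varepsilon$, and all other copies positive signs.

For each ring vertex $v$, label $c$ and index $i$, add *filler edges* of label $c$ from $(v,i,0)$ to
$$(v,\ i+c+qj,\ 1),\qquad 0\le j<N+1-\deg_c(v).$$
The shifts $c+qj$ are distinct modulo $K$, so the resulting bipartite graph $B$ is simple. Every vertex meets $N+1$ edges of each label. The shifts include $1$ and $2$, so $B$ is connected.

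The vertices of $G^\varepsilon$ are the triples $(p,s,t)$ with $p\in V(B)$ and $s,t\in\{\pm1\}$. Sides and labels are inherited from $B$.

- A ring edge $pp'$ of sign $\eta$ joins $(p,s,t)$ to $(p',\eta s,t')$, for all $s,t,t'$.
- A filler edge $pp'$ joins $(p,s,t)$ to $(p',s',t)$, for all $s,s',t$.

Thus $r=2(N+1)$. Every $p$ meets edges of both kinds, so its four lifts lie in one component, and $G^\varepsilon$ is connected. Negating $s$ above the set $Z$ of Lemma A.1, in copy $(0,0)$, gives an isomorphism $G^+-c\to G^--c$.

Expand the functions on each fiber in the basis $1,s,t,st$. A ring edge acts as $\operatorname{diag}(2,2\eta,0,0)$, and a filler edge acts as $\operatorname{diag}(2,0,2,0)$. Hence the $s$-component over copy $(0,0)$ splits off with matrix $M^\varepsilon(D,2X)$. Nothing else depends on $\varepsilon$. $\square$

### A.3 Removing the attributes

Given a regular pair, form $\widetilde G^\varepsilon$ as follows. Subdivide each edge of label $c$ once, and attach $c$ leaves to its midpoint. Attach one leaf to each vertex of side $0$. Then forget all attributes.

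The vertices fall into *classes*: the two sides, the midpoints of each label, and the leaves, grouped by the class of their neighbor. Both graphs have the same class sizes. The number of neighbors that a vertex has in each class depends only on its own class. Hence 1-WL is constant on classes and does not separate the graphs.

Conversely, 1-WL distinguishes the classes. Leaves have degree one, midpoints have two non-leaf neighbors, and original vertices have $rq\ge3$ of them. The number of adjacent leaves then identifies the label or side, and a leaf is classified by its neighbor. Adjacent vertices lie in different classes, so (1) realizes every message-passing $SO(k)$ connection on this pair.

**Lemma A.6.** *Suppose that $\mathbf M^+(D,X)$ and $\mathbf M^-(D,X)$ are similar for all matrices of size $k\le d$. Then $\widetilde G^+$ and $\widetilde G^-$ have equal profiles for every descriptor in $\mathfrak S_d$.*

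*Proof.* Restriction maps, filtration values and decorations depend only on classes. Call the two edges created by a subdivision *half-edges*. They form $2q$ classes, indexed by label and side.

Consider a sublevel that contains all half-edges. It consists of one main component and some isolated leaves. Let $L^\varepsilon$ be the Laplacian of the main component. For large real $\lambda$, eliminate all midpoints and leaves from $\lambda I-L^\varepsilon$ by a Schur complement. All edges of one label contribute the same blocks, so
$$\det(\lambda I-L^\varepsilon)=p(\lambda)\det\big(\lambda I-\mathbf M^\varepsilon(D(\lambda),X(\lambda))\big).\tag{3}$$
Here the polynomial $p$ and the $k\times k$ matrices $D_i(\lambda),X_c(\lambda)$ do not depend on $\varepsilon$. By hypothesis, the two main components are cospectral.

Now choose a class $h$ of half-edges with the largest filtration value, and let $c$ be its label. Once $h$ is deleted, every vertex on one of the sides carries $r$ identical hanging trees in place of its $c$-edges. The isomorphism $G^+-c\to G^--c$ therefore extends to a class-preserving isomorphism $\varphi:\widetilde G^+-h\to\widetilde G^--h$.

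Before $h$ enters, match components by $\varphi$. From then on, match the main components with each other and the isolated leaves by $\varphi$. This matching respects inclusions and all marks of the profile. $\square$

### A.4 Proof of Theorem 3.2

*The graphs.* For $d\ge2$, take $N=d^2+1$, $\ell=1$ and $w_a=x_a$. For $d=1$, take $N=2$, $\ell=2$ and $w_a=x_ax_0$. Apply Lemma A.5 and form $\widetilde G^\pm$.

*Dimension at most $d$ fails.* Any $N$ matrices of size $k\le d$ are linearly dependent. Lemmas A.2, A.5 and A.6 give equal profiles. RePHINE and SpectRe are covered by the trivial sheaf, and 1-WL was treated in Section A.3.

*Choice of rotations.* We need matrices $X_c\in SO(d+1)$ with $\kappa(X)\ne0$. For $d\ge2$, the group spans a space of dimension $(d+1)^2\ge N$. Choose the $X_{x_a}$ independent and apply Lemma A.4.

For $d=1$, let $J$ be the rotation by $\pi/2$. Put $X_{x_2}=X_{y_2}=J$, and let all other matrices be $I$. Then $H_\sigma=J^\top X_{x_{\sigma(2)}}^\top X_{x_{\sigma(1)}}$, so
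$$\kappa=\operatorname{tr}\big(J^\top(J^\top-J)\big)=-4.$$

*Dimension $d+1$ separates.* Use the transport $X_c$ from each vertex of side $0$ to its midpoints of label $c$, and the identity on all other edges. This connection is feature-conditioned by Section A.3.

Apply (3) to the full graph. The matrices $D_i(\lambda)$ are scalar and bounded as $\lambda\to\infty$, and
$$X_c(\lambda)=-\frac{X_c}{\lambda-(c+2)-c/(\lambda-1)}.$$
By Lemma A.5,
$$\frac{\det(\lambda I-L^+)}{\det(\lambda I-L^-)}=\frac{\det(I+B^+)}{\det(I+B^-)},\qquad B^\varepsilon=(\lambda I-D(\lambda))^{-1}A^\varepsilon(2X(\lambda)).$$
Each block of $B^\varepsilon$ is the corresponding block of $A^\varepsilon(X)$ times a scalar $-2\lambda^{-2}(1+O(\lambda^{-1}))$ that does not depend on $\varepsilon$.

Expand $\log\det(I+B)=\sum_{j\ge1}(-1)^{j-1}\operatorname{tr}(B^j)/j$. By Lemma A.3, the terms with $j<\mu$ agree walk by walk. Since $\mu$ is even, the same lemma gives
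$$\log\frac{\det(\lambda I-L^+)}{\det(\lambda I-L^-)}=-4\kappa(X)\,(2\lambda^{-2})^{\mu}+O(\lambda^{-2\mu-1}).$$
This is nonzero for large $\lambda$. The two Laplacians have the same size, so their nonzero spectra differ. Under a constant filtration, every event carries this spectrum, so the diagrams differ. $\square$

### A.5 Proof of Theorem 3.3

*The graphs.* Let $N>d^2$ be a multiple of four. Let $\mathrm{Cl}$ be the real Clifford algebra with anticommuting generators $\gamma_1,\dots,\gamma_N$ satisfying $\gamma_a^2=1$. Declare its monomials $\gamma_S$ orthonormal, and let $\Gamma$ be the group $\{\pm\gamma_S\}$. The element $\omega=\gamma_1\cdots\gamma_N$ satisfies $\omega^2=1$ and commutes with all even elements.

The vertices of $G^\varepsilon$ are the cosets $\{g,\varepsilon\omega g\}$, with side given by the parity of $g$. An edge of label $a$ joins the cosets of $g$ and $g\gamma_a$. The graph is connected, and it is simple because $N\ge4$.

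Each coset contains exactly one element of the subgroup generated by $\{\gamma_b:b\ne a\}$. Thus $G^\varepsilon-a$ is the Cayley graph of that subgroup for both signs. So $G^\pm$ is a regular pair, with $r=1$ and $q=N$.

*Dimension at most $d$ fails.* Split the functions on vertices according to whether $f(-g)=f(g)$ or $f(-g)=-f(g)$. The first part does not depend on $\varepsilon$. The map $f\mapsto\sum_Sf(\gamma_S)\gamma_S$ identifies the second part with
$$E^\varepsilon=\{\xi\in\mathrm{Cl}:\omega\xi=\varepsilon\xi\},$$
on which label $a$ acts as right multiplication by $\gamma_a$.

For $k\le d$, the matrices $X_1,\dots,X_N$ are dependent, so there is a reflection $T$ as in (2). It extends to a parity-preserving automorphism $\theta$ of $\mathrm{Cl}$ with $\theta(\omega)=(\det T)\omega=-\omega$. Hence $\theta(E^+)=E^-$. By (2), the map $\theta\otimes I$ intertwines the restrictions of $\mathbf M^+$ and $\mathbf M^-$. Lemma A.6 now applies to $G=\widetilde G^+$ and $H=\widetilde G^-$.

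*Cohomology separates.* Take as stalk the even part $V$ of $E^+$, which contains $1+\omega$. Along label $a$, from side $0$ to side $1$, transport by left multiplication with $\gamma_1\gamma_a$. This map is orthogonal. It is the identity or squares to $-I$, so it has determinant one.

Following label $a$ and then label $b$ gives the transport $\gamma_b\gamma_a=(\gamma_a\gamma_b)^{-1}$. Thus a walk from $1$ whose labels multiply to an even element $g$ has transport $g^{-1}$.

In $G^+$, closed walks have $g\in\{1,\omega\}$, so they act trivially and $H^0\cong V$. In $G^-$, the labels $2,1,3,\dots,N$ give a closed walk with $g=-\omega$. It acts as $-I$, so $H^0=0$. Subdividing edges and attaching leaves, with identity transports on the added edges, preserves $H^0$. $\square$

### A.6 Proof of Theorem 3.4

Take $N=d+1$, $\ell=2d+1$ and
$$w_a=(xx')^{a-1}(xx)^{d+1-a}\,x.$$
There are $N+2$ labels, so Lemma A.5 gives a regular pair $G^\pm$ on $O(d^42^d)$ vertices. Its 1-WL colors are the two sides, so edge-aware 1-WL does not separate it. A message-passing connection is a choice of $X_c\in O(k)$ for each label. Its Laplacian is $\mathbf M^\varepsilon(D,X)$ with $D=rqI$. The transport along $w_a$ is
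$$W_a=X_xU^{a-1},\qquad U=X_{x'}^\top X_x.$$

*Dimension at most $d$ fails.* For $k\le d$, the Cayley–Hamilton theorem makes $W_1,\dots,W_{d+1}$ dependent. In $M^\varepsilon(D,2X)$, change basis at each $(S,a,i)$ by the transport from that vertex to $(S,a,\ell)$. The scalar diagonal and the $y$-edges are unchanged. Each path now carries $2W_a$ on its first edge and $2I$ on the others. This is the situation of Lemma A.2, so the two Laplacians are cospectral.

Given a filtration, choose a label $c$ that enters last. The isomorphism $G^+-c\cong G^--c$ matches all earlier sublevels. At the last level, both graphs are connected and cospectral. Decorations depend only on the side, so the profiles agree.

*Dimension $d+1$ separates.* Take $X_x=I$, and choose $U\in SO(d+1)$ with distinct complex eigenvalues. Then the $W_a$ are independent. Lemma A.4 supplies the remaining rotations with $\kappa\ne0$. By Lemmas A.3 and A.5 the spectra differ, so a constant filtration gives different diagrams. Adjacent vertices have different colors, so (1) realizes the connection. $\square$

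### A.7 Proof of Proposition 3.5

Let $\psi$ be the stable folklore 2-WL coloring, computed in parallel on both graphs. The color $\psi(u,v)$ determines $\psi(u,u)$, $\psi(v,v)$ and both 1-WL colors. The color $\psi(v,v)$ determines the multiset of all $\psi(v,w)$. By induction on length, the refinement rule shows that $\psi(u,v)$ determines the number of walks from $u$ to $v$ with any given sequence of types.

At each sublevel, $\psi(v,v)$ therefore determines two things: the diagonal block at $v$ of every power of $L_{\mathcal F}$, and the multiset $\Psi(C)$ of diagonal colors in the component $C$ of $v$. Power traces determine spectra, so $\Psi(C)$ determines all marks of $C$ at that level.

It also determines how many children of $C$ have a given multiset $\Psi'$. To find this number, count the vertices whose color prescribes $\Psi'$ at the preceding level and divide by $|\Psi'|$. The same count over the whole graph gives the roots. Hence the multiset of diagonal colors determines the profile. $\square$

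## B Barcodes of Orthogonal Connections

### B.1 Proof of Theorem 3.6, parts 1 and 2

Along a filtration, the restriction maps are injective on $H^0$ and surjective on $H^1$. The two graphs have equally many edges at every level. Their barcodes therefore agree exactly when $\dim H^0$ agrees at every level.

Fix a level, with type set $\mathcal T$. Since 1-WL colors are stable, every vertex with the initial color of $\tau\in\mathcal T$ has an outgoing edge of type $\tau$. Suppose that $u\sim u'$ and that $(u,v)$ and $(u',v')$ have type $\tau$. The walk from $v$ through $u$ and $u'$ to $v'$ cancels, so $v\sim v'$. Thus $\tau$ induces a map on classes, with inverse induced by $\bar\tau$. This defines $P_G^{\mathcal T}$.

A connection $\rho$ has identity transport along every cancelling walk. Its global sections are therefore constant on $\sim$-classes. The section equations then say that sending each class to its value is a map of representations. Hence
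$$H^0(G_s;\rho)\cong\operatorname{Hom}(P_G^{\mathcal T},\rho).\tag{4}$$
Orthogonal complements of subrepresentations are subrepresentations, so every representation splits into irreducibles. If (4) has different dimensions for $G$ and $H$, some irreducible summand of $\rho$ has different multiplicities in $P_G^{\mathcal T}$ and $P_H^{\mathcal T}$.

Conversely, let $\sigma$ be an irreducible of dimension $k$ with different multiplicities. It is supported on one component of the graph whose vertices are the colors and whose edges are the types in $\mathcal T$. Let the types of that component enter first. Use $\sigma$ on them and $I_k$ on all other types. At this level, vertices of the remaining colors are isolated and contribute equally in both graphs. By (4), the dimensions of $H^0$ differ. This proves part 1.

Such a $\sigma$ occurs in $P_G^{\mathcal T}$ or $P_H^{\mathcal T}$. On its component, that representation has dimension at most $n$, and it splits into the constants and their complement. Hence $k\le\max(1,n-1)=n-1$, which proves part 2. $\square$

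### B.2 Proof of Theorem 3.6, part 3

*The graphs.* Put $m=n-1$, an odd number with $m\ge19$. We use the standard one-factorization of the complete graph on $\mathbb Z/m\cup\{\infty\}$. Its matching $s_i$ exchanges $i$ with $\infty$ and sends every other $x$ to $2i-x$.

Let $G^{(t)}$ consist of $s_0,s_1,s_t$, with edge attributes $1,2,3$ and constant vertex attributes. Set $G=G^{(3)}$ and $H=G^{(-3)}$. All vertices have the same 1-WL color.

The reflections $x\mapsto-x$ and $x\mapsto2-x$ generate all translations of $\mathbb Z/m$, and $s_0$ joins $\infty$ to $0$. Hence $s_0$ and $s_1$ already form a connected graph.

*Proper sublevels agree.* An invertible affine map $\varphi$, extended to fix $\infty$, conjugates $s_i$ to $s_{\varphi(i)}$. The maps $x\mapsto x$, $x\mapsto-x$ and $x\mapsto3-2x$ identify the subgraphs of $G$ and $H$ with attributes $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, respectively. Only the full graphs remain to be compared.

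*Each triple generates a group containing $A_n$.* Put $g=s_1s_ts_0$, where $s_0$ acts first, and put $z=1-t$. Outside $\{\infty,0,-t,1-2t\}$ we have $g(x)=2z-x$. Evaluating the four exceptions gives the cycle
$$\infty\mapsto2z\mapsto0\mapsto z+1\mapsto z-1\mapsto z+t\mapsto z-t\mapsto\infty.$$
Its finite points have offsets $\pm z,\pm1,\pm t$ from $z$. These are distinct for $t=\pm3$ and $m\ge19$. On all other points $g$ is a reflection. So $g^2$ is a 7-cycle whose support contains $\infty$, $0$ and $z+t=1$.

Consider an invariant partition into blocks of size at least two. If $g^2$ moved a block, it would move at least fourteen points. It therefore fixes every block, and its support lies in one block. Both $s_0$ and $s_1$ preserve that block, since they send $\infty$ to $0$ and $1$. By connectivity, the block is the whole set. Thus the group is primitive.

Jordan's theorem states that a primitive group of degree $n$ containing a cycle of prime length at most $n-3$ contains $A_n$ (Dixon and Mortimer, 1996, Theorem 3.3E). In particular, our group is 2-transitive. As a representation of $\Gamma=\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, the vertex space of $G^{(t)}$ is therefore $\mathbf1\oplus\sigma_t$, with $\sigma_t$ absolutely irreducible of dimension $n-1$.

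*The two representations differ.* Consider $s_0s_t(s_1s_0)^3$, the image of the same element of $\Gamma$ for both values of $t$. Replacing each $s_i$ by the reflection $x\mapsto2i-x$ gives the translation by $6-2t$. The word agrees with this translation at $x\in\mathbb Z/m$ unless the reflection trajectory of $x$ meets the center of the next reflection. This excludes at most eight values of $x$.

The word thus fixes at least $m-8\ge11$ vertices when $t=3$. It fixes at most nine when $t=-3$, since $12\not\equiv0\pmod m$. The characters differ, so $\sigma_3\not\cong\sigma_{-3}$.

*The threshold.* A message-passing connection on this pair is an orthogonal representation $\rho$ of $\Gamma$, and
$$H^0(G^{(t)};\rho)\cong\operatorname{Hom}_\Gamma(\mathbf1,\rho)\oplus\operatorname{Hom}_\Gamma(\sigma_t,\rho).$$
If $\dim\rho\le n-2$, the second summand vanishes for both graphs, so their barcodes agree. For $\rho=\sigma_3$, Schur's lemma gives $\dim H^0(G;\rho)=1$ and $\dim H^0(H;\rho)=0$. $\square$
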